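# Worst-case guarantees from Monte Carlo sampling in constrained uncertainty space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo validation of an uncertain linear system bounds the probability of the bad configurations. This paper shows that it also bounds the worst one, with no assumption on eigenvalue multiplicities and no dependence on the number of states. The $m$ real parameters are subject to analytic or convex constraints. The model is assumed well posed on a complex neighborhood of the parametric space, with spectral abscissa at most $\Lambda$ there. For a suitable sampling law, we prove that a spectral abscissa which exceeds $\sigma<\Lambda$ with probability at most $p$ never exceeds $\sigma+\kappa(\Lambda-\sigma)p^{1/m}$, where $\kappa$ depends only on the parametric space and the neighborhood. Given a crude gain bound on the neighborhood, a companion inequality controls the worst-case $\mathcal H_\infty$ norm, up to a shift of the imaginary axis and a factor that tends to one as $p\to0$. Thus $O(\epsilon^{-m})$ samples give the worst-case spectral abscissa within $\epsilon$ with high confidence, and robust synthesis by active configurations gains a randomized stopping test that covers the whole parametric space. Under the randomized strong exponential time hypothesis, no algorithm whose cost grows as a fixed power of the number of states can lower the exponent $m$ by more than an additive constant.

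## I. Introduction

Structured $\mathcal H_\infty$ controllers that tolerate real parametric uncertainty are commonly designed by alternating multi-model synthesis and worst-case search [1], [2]. Kassarian, Sanfedino, Alazard and Marrazza [3] carried this scheme over to parametric spaces of the form

$$\mathcal D=\{\delta\in[-1,1]^m:\ c_i(\delta)\le0,\ 1\le i\le n_c\},\tag{1}$$

which arise for instance when the residual mass of a flexible structure must stay positive. For a fixed controller, let $A(\delta)\in\mathbb R^{n\times n}$ be the closed-loop state matrix, $T(s,\delta)$ the performance transfer, and $\alpha$ the spectral abscissa. The quantities of interest are

$$\alpha^*=\max_{\delta\in\mathcal D}\alpha(A(\delta))\qquad\text{and}\qquad\max_{\delta\in\mathcal D}\|T(s,\delta)\|_\infty .\tag{2}$$

In [3] they are estimated by Monte Carlo sampling followed by sequential quadratic programming (SQP). Neither stage comes with an upper bound on (2). SQP provides stationary points, and for $\alpha^*$ it is justified there only when the active eigenvalues are simple. Sampling shows that few configurations are worse than the worst sample [4], and leaves open how much worse they are.

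Global answers are costly. Robust stability analysis is NP-hard [5]. Algebraic decision procedures [6] compute $\alpha^*$ in a time that grows as $n^{O(m)}$, and the cost of branch and bound [7] depends on the conservatism of its bounds for the system at hand. A violation probability can be converted into a worst-case bound under Lipschitz-type hypotheses [8], [9], but the spectral abscissa does not satisfy them. Its general Hölder exponent is $1/n$ [10], which leads to a sample size of order $\epsilon^{-nm}$ for accuracy $\epsilon$. Its lack of smoothness also limits polynomial surrogates [11].

This paper shows that the Hölder exponent does not govern the cost of the search. Although the spectral abscissa may have arbitrarily narrow wells, it has no narrow peaks. We assume that the model is well posed on a complex neighborhood of $\mathcal D$, with crude bounds on its spectral abscissa and gain there, and that the constraints are analytic or $\mathcal D$ is convex. For suitable sampling laws, our main result (Proposition 3) then converts any bound on the violation probability into a bound valid for every configuration. It covers stability, and it covers $\mathcal H_\infty$ performance at the price of a small shift of the imaginary axis and a factor close to one.

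For example, let $A$ be affine with $\|A(\delta)\|\le L$ on $\mathcal D=[-1,1]^m$. Then $\lceil(32L/\epsilon)^m\ln(1/\gamma)\rceil$ samples of the arcsine law find a configuration within $\epsilon$ of the worst case with probability at least $1-\gamma$, for every $n$ and every Jordan structure. This is a randomized fixed-parameter approximation scheme for $\alpha^*$, with additive error. We also prove that the exponent $m$ is optimal for methods that query the spectral abscissa, and that uniform sampling doubles it. Under a standard complexity hypothesis, access to the matrices cannot substantially reduce it.

The underlying property is the subharmonicity of the spectral radius, due to Vesentini [12] and used in control by Boyd and Desoer [13]. The estimates of Section II are of Remez type. Their closest predecessors concern polynomials on convex bodies [14], logarithmic potentials [15], plurisubharmonic functions [16], trigonometric polynomials [17], and polynomial meshes on convex domains [18]. We claim no novelty for the one-variable estimate, which is proved for completeness. The contributions are the sampling laws for constrained spaces, the resulting worst-case guarantees for analysis and synthesis, and the lower bounds.

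## Notations

$\|\cdot\|$ is the Euclidean norm of a vector or the largest singular value of a matrix, and $|\cdot|_\infty$ is the maximum norm of a vector. Lebesgue measure is written $\operatorname{vol}$. The set $\mathcal D\subset[-1,1]^m$ is compact and nonempty. A radius $r\in(0,1]$ is fixed, and

$$U=\{\zeta\in\mathbb C^m:\ |\zeta-\delta|_\infty<r\text{ for some }\delta\in\mathcal D\}.$$

For a probability law $\nu$ on $\mathcal D$, we write $\nu(f>\sigma)$ for $\nu(\{\delta\in\mathcal D:f(\delta)>\sigma\})$.

## II. Sampling of plurisubharmonic functions

### A. Properties of plurisubharmonic functions

This section introduces the class of functions to which Section III reduces both problems in (2).

**Definition 1 – Plurisubharmonic functions [19].** *A function $u$ from an open subset of $\mathbb C^d$ to $[-\infty,\infty)$ is plurisubharmonic (psh) if it is upper semicontinuous and its restriction to each complex line is subharmonic, the constant $-\infty$ being allowed.*

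We use three standard facts [19]. Composing a psh function with a holomorphic map gives a psh function. A decreasing limit of psh functions is psh. If $F$ is a holomorphic matrix function, then $\ln\|F\|$ is psh.

**Lemma 1 – Width of a peak in one variable.** *Let $g\le1$ be subharmonic on the disc $|t|<R$. Then*

$$g(0)\le\frac1R\operatorname{vol}\{t\in(-R,R):g(t)>0\}.$$

*Proof.* By scaling, take $R=1$, and assume $g(0)>0$. Let $E\subset(-1,1)$ be any open set containing the real points where $g>0$. Put $2a=\operatorname{vol}E$ and $\Omega=(\mathbb C\setminus\mathbb R)\cup E$. Following a classical device (cf. [20]), define for nonreal $t$

$$\Psi(t)=\exp\int_E\frac{dx}{x-t},\qquad W(t)=a\,\frac{1+\Psi(t)}{1-\Psi(t)}.$$

When $\operatorname{Im}t>0$, the integral has imaginary part in $(0,\pi)$, so $\Psi$ and $W$ have positive imaginary parts. A component $(b,c)$ of $E$ contributes the factor $(c-t)/(b-t)$ to $\Psi$. The remaining factor is holomorphic across $(b,c)$ and positive on it. Hence $\Psi$ extends holomorphically to $\Omega$ and is negative on $E$. It follows that $W$ is holomorphic on $\Omega$ and maps $E$ into $(-a,a)$.

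At infinity, $\Psi(t)=1-2a/t+O(t^{-2})$, so $W(t)/t\to1$. The Nevanlinna representation of holomorphic self-maps of the upper half-plane, together with $W(\bar t)=\overline{W(t)}$, gives $|\operatorname{Im}W(t)|\ge|\operatorname{Im}t|$.

Since $a^2-W^2$ avoids $(-\infty,0]$, the function $H=\operatorname{Re}\sqrt{a^2-W^2}$ is positive and harmonic on $\Omega$. It satisfies $H(0)\le a$ and

$$H^2=\tfrac12\left(|a^2-W^2|+a^2-\operatorname{Re}W^2\right)\ge\tfrac12\left(|W|^2-\operatorname{Re}W^2\right)\ge(\operatorname{Im}t)^2.$$

Consider the subharmonic function $g(t)-\operatorname{Re}(t^2)-2H(t)$ on $\Omega\cap\{|t|<1\}$. At a point of $(-1,1)\setminus E$, its upper limit is nonpositive because $g\le0$ there. At a point of the unit circle, its upper limit is at most $2(\operatorname{Im}t)^2-2|\operatorname{Im}t|\le0$. The maximum principle gives $g(0)\le2H(0)\le\operatorname{vol}E$. Taking the infimum over $E$ concludes the proof. ∎

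**Proposition 1 – Width of a peak in several variables.** *Let $u\le1$ be psh on the polydisc $\{\zeta\in\mathbb C^d:|\zeta|_\infty<R\}$. Then*

$$u(0)\le\frac1R\left(\operatorname{vol}\{x\in(-R,R)^d:u(x)>0\}\right)^{1/d}.$$

*Proof.* Take $R=1$ and $u(0)>0$. A uniform point of $(-1,1)^d$ can be written $tv$, where $|v|_\infty=1$ and $t$ is independent of $v$, with density $\frac d2|t|^{d-1}$ on $(-1,1)$. For each $v$, Lemma 1 shows that $\{t:u(tv)>0\}$ has length at least $u(0)$. Among sets of a given length, the centered interval has the least probability. Thus $u>0$ with probability at least $(u(0)/2)^d$, that is, on a volume of at least $u(0)^d$. ∎

*Remark 1.* No such statement holds for wells. The subharmonic functions $|t|^{1/k}$ vanish at $0$ and tend to $1$ elsewhere. The asymmetry between maximization and minimization, which [2], [3] exploit locally through upper-$C^1$ functions, therefore has a global counterpart.

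### B. Sampling laws for constrained spaces

Proposition 1 concerns the center of a cube, whereas worst cases often lie on the boundary of $\mathcal D$. The sampling law has to compensate for this.

**Definition 2 – Norming laws.** *A probability law $\nu$ on $\mathcal D$ is $(\kappa,d)$-norming if every psh function $u\le1$ on $U$ satisfies*

$$\max_{\mathcal D}u\le\kappa\,\nu(u>0)^{1/d}.$$

**Proposition 2 – Norming laws on parametric spaces.**

*a) Hypercube. On $[-1,1]^m$, the arcsine law is $(8/r,m)$-norming. This is the law of $\delta_i=\cos\varphi_i$ with independent uniform angles $\varphi_i$.*

*b) Regular constraints. Suppose that, in a neighborhood of $\mathcal D$, the set $\mathcal D$ is defined by real-analytic constraints $c_i\le0$, the bounds $\delta_j^2-1\le0$ included. Suppose that the active gradients are linearly independent at each point of $\mathcal D$. Then the law*

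$$d\nu\ \propto\ \prod_i|c_i(\delta)|^{-1/2}\,d\delta\tag{3}$$

*is well defined and $(\kappa,m)$-norming, with $\kappa$ depending only on the constraints and on $r$.*

*c) Arbitrary analytic constraints. Let the $c_i$ in (1) be real-analytic near the hypercube, and let $d\ge\max(1,\dim\mathcal D)$ be an integer. Then a $(\kappa,d)$-norming law exists, with $\kappa$ depending only on $\mathcal D$, $d$ and $r$. No constraint qualification is needed.*

*d) Convex spaces. If $\mathcal D$ is convex with nonempty interior, the law (8) of the Appendix is $(C_0/r,m)$-norming, where $C_0$ is an absolute constant.*

*e) Uniform law. If $\mathcal D$ is convex with nonempty interior, the uniform law is $(\sqrt{8/r},2m)$-norming.*

*Proof.* Let $u\le1$ be psh on $U$, and put $p=\nu(u>0)$.

a) Write a given point as $\delta=\cos\varphi$, componentwise, and set $R=\pi r/4$. For real $x$ and $|y|<R$, we have $|\cos(x+\mathrm iy)-\cos x|\le\sinh|y|<r$. Thus $u(\cos(\varphi+\zeta))$ is psh for $|\zeta|_\infty<R$. The real points where it is positive have volume at most $(2\pi)^mp$. Proposition 1 gives $u(\delta)\le2\pi p^{1/m}/R=8p^{1/m}/r$.

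b) and c) It suffices to find finitely many maps $\pi_j:[-2,2]^d\to\mathcal D$, real-analytic near $[-2,2]^d$, such that the sets $\pi_j([-1,1]^d)$ cover $\mathcal D$ and

$$\operatorname{vol}\pi_j^{-1}(E)\le C\,\nu(E)\quad\text{for all Borel sets }E\subset\mathcal D.\tag{4}$$

Indeed, for some $R\in(0,1]$, each $\pi_j$ extends holomorphically, with values in $U$, to all polydiscs of radius $R$ centered in $[-1,1]^d$. Proposition 1 applied to $u\circ\pi_j$ then gives $\max_{\mathcal D}u\le(Cp)^{1/d}/R$.

For b), fix $\delta\in\mathcal D$ and let $c_1,\dots,c_k$ be its active constraints. There are analytic coordinates $y$ centered at $\delta$ with $y_i=-c_i$ for $i\le k$. In these coordinates, $\mathcal D$ is locally $\{y_1,\dots,y_k\ge0\}$, and the density (3) lies between two positive multiples of $(y_1\cdots y_k)^{-1/2}$. In particular, it is integrable. For small $\eta>0$, the map

$$x\mapsto y=\eta\,(x_1^2,\dots,x_k^2,x_{k+1},\dots,x_m)$$

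satisfies (4) by change of variables, and sends $[-1,1]^m$ onto a neighborhood of $\delta$ in $\mathcal D$. Finitely many such neighborhoods cover $\mathcal D$.

For c), we use the uniformization theorem [21, Theorem 0.1]: a closed subanalytic set is the image, under a proper real-analytic map, of a real-analytic manifold of the same dimension. Here the manifold is compact because $\mathcal D$ is. Finitely many charts provide the maps $\pi_j$, after adding dummy variables if needed. Let $\nu$ be the average over $j$ of the images by $\pi_j$ of the uniform law on $[-2,2]^d$. Then (4) holds.

d) Cf. Appendix.

e) Fix $\delta\in\mathcal D$ with $u(\delta)>0$. A uniform point of $\mathcal D$ can be written $\delta+t^2(y-\delta)$, where $y\in\partial\mathcal D$ and $t$ is independent of $y$, with density $2mt^{2m-1}$ on $(0,1)$. The function $t\mapsto u(\delta+t^2(y-\delta))$ is even, and subharmonic for $|t|<R=\sqrt{r/2}$. By Lemma 1, it is positive on a subset of $(0,R)$ of length at least $Ru(\delta)/2$. Hence $p\ge(Ru(\delta)/2)^{2m}$. ∎

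## III. Worst-case guarantees and robust control in constrained space

### A. Worst-case search

The controller is fixed in this subsection. The closed loop is

$$T(s,\zeta)=D(\zeta)+C(\zeta)(sI-A(\zeta))^{-1}B(\zeta),$$

where the four matrices may be complex and are assumed holomorphic on $U$. This holds for a linear fractional transformation (LFT) that is well posed on $U$. An LFT that is well posed on $\mathcal D$ has this property for small enough $r$.

For $\sigma\in\mathbb R$, define the shifted $\mathcal H_\infty$ norm

$$h_\sigma(\zeta)=\begin{cases}\sup_{\operatorname{Re}s>\sigma}\|T(s,\zeta)\|&\text{if }\alpha(A(\zeta))\le\sigma,\\+\infty&\text{otherwise.}\end{cases}$$

It is nonincreasing in $\sigma$, and $h_0$ is the usual $\mathcal H_\infty$ norm for a stable configuration.

**Proposition 3 – From probabilistic to worst-case robustness.** *Let $\nu$ be $(\kappa,d)$-norming and suppose $\alpha(A(\zeta))\le\Lambda$ on $U$. Given $\sigma<\Lambda$ and $p\in[0,1]$, set*

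$$\theta=\kappa p^{1/d},\qquad\sigma'=\sigma+\theta(\Lambda-\sigma).$$

*a) Stability. If $\nu(\alpha(A)>\sigma)\le p$, then $\alpha(A(\delta))\le\sigma'$ for every $\delta\in\mathcal D$.*

*b) Performance. Suppose also that $h_\Lambda\le\Gamma$ on $U$. If $\beta>0$ and $\nu(h_\sigma>\beta)\le p$, then*

$$h_{\sigma'}(\delta)\le\beta\,\max(1,\Gamma/\beta)^\theta\quad\text{for every }\delta\in\mathcal D.$$

*Proof.* a) The psh functions $2^{-j}\ln\|\exp(2^jA(\zeta))\|$ decrease with $j$, by submultiplicativity. Their limit is $\alpha(A(\zeta))$, which is therefore psh [12]. Apply Definition 2 to $u=(\alpha(A)-\sigma)/(\Lambda-\sigma)$.

b) We reduce performance to stability by closing the loop with a filter of high order. Its states cost nothing, because a) does not depend on $n$.

Fix $\Gamma'>\max(\Gamma,\beta)$ and put $k=\ln(\Gamma'/\beta)/(\Lambda-\sigma)$. For integers $q\ge1$, define

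$$W_q(s)=\Big(1+\lambda_q\frac{s-\sigma}{\Lambda-\sigma}\Big)^{-q},\qquad\lambda_q=(\Gamma'/\beta)^{1/q}-1.$$

This filter is strictly proper and its pole lies to the left of $\sigma$. It satisfies $|W_q|\le1$ for $\operatorname{Re}s\ge\sigma$, and $|W_q|\le\beta/\Gamma'$ for $\operatorname{Re}s\ge\Lambda$. Moreover, $W_q(s)\to e^{-k(s-\sigma)}$ as $q\to\infty$.

Fix $\delta_0\in\mathcal D$. Since $\alpha(A)>\sigma$ implies $h_\sigma=\infty$, part a) gives $\alpha(A(\delta_0))\le\sigma'$. We claim that

$$\|T(s,\delta_0)\|\le\beta e^{k(\operatorname{Re}s-\sigma)}\quad\text{for }\operatorname{Re}s>\sigma'.\tag{5}$$

Suppose that (5) fails at $s_0$. For large $q$ we have $\|W_q(s_0)T(s_0,\delta_0)\|>\beta$. The leading singular vectors of this matrix provide a constant complex matrix $\Delta_p$ with

$$\|\Delta_p\|<1/\beta,\qquad\det\big(I-W_q(s_0)\Delta_pT(s_0,\delta_0)\big)=0.$$

Close the performance channel with the feedback $W_q(s)\Delta_p$, and let $\hat A(\zeta)$ be the resulting state matrix. It is holomorphic on $U$ because $W_q$ is strictly proper. Apart from the pole of $W_q$ and the eigenvalues of $A(\zeta)$, its eigenvalues are exactly the zeros of $\det(I-W_q\Delta_pT)$.

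For $\zeta\in U$ and $\operatorname{Re}s>\Lambda$, we have $\|W_q\Delta_pT\|<1$. Thus $\alpha(\hat A(\zeta))\le\Lambda$. When $h_\sigma(\delta)\le\beta$, the same inequality holds for $\operatorname{Re}s>\sigma$, so $\alpha(\hat A(\delta))\le\sigma$. Part a) applied to $\hat A$ gives $\alpha(\hat A(\delta_0))\le\sigma'$. But $s_0$ is an eigenvalue of $\hat A(\delta_0)$. This contradiction proves (5).

For $\sigma''>\sigma'$, the proper rational function $T(\cdot,\delta_0)$ has no pole in $\operatorname{Re}s\ge\sigma''$. By (5) on the boundary line and the maximum principle, its norm is at most $\beta e^{k(\sigma''-\sigma)}$ on that half-plane. Letting $\sigma''\downarrow\sigma'$ gives $h_{\sigma'}(\delta_0)\le\beta(\Gamma'/\beta)^\theta$. Finally, let $\Gamma'\downarrow\max(\Gamma,\beta)$. ∎

*Remark 2.* The bound $\Lambda$ may be large and positive, so it carries no stability information by itself. Some hypothesis off the real axis is nevertheless necessary. The scalar LFT $A(\delta)=-1+2\eta^2/(\eta^2+\delta^2)$ is bounded by $1$ on $[-1,1]$ and has $\alpha^*=1$, yet it is stable for $|\delta|>\eta$. Its poles $\pm\mathrm i\eta$ force $r\le\eta$.

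Proposition 3 is deterministic, so it can be combined with any method that bounds the violation probability. The simplest is Algorithm 1.

---

**Algorithm 1** Monte Carlo search with a worst-case bound

**Initialization:** a $(\kappa,d)$-norming law $\nu$, the bound $\Lambda$, and $\theta,\gamma\in(0,1)$.

**Step 1:** Draw $N=\lceil(\kappa/\theta)^d\ln(1/\gamma)\rceil$ independent samples $\delta^{(1)},\dots,\delta^{(N)}$ from $\nu$.

**Step 2:** Return $\hat\alpha=\max_i\alpha(A(\delta^{(i)}))$ and a sample that attains it.

---

**Proposition 4 – Global guarantee of Monte Carlo search.**

*a) If $\alpha(A)\le\Lambda$ on $U$, then with probability at least $1-\gamma$,*

$$\hat\alpha\le\alpha^*\le\hat\alpha+\theta(\Lambda-\hat\alpha).\tag{6}$$

*b) Suppose $h_\Lambda\le\Gamma$ on $U$. Fix $\sigma<\Lambda$ and let $\hat\beta=\max_ih_\sigma(\delta^{(i)})$. With probability at least $1-\gamma$,*

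$$\sup_{\mathcal D}h_{\sigma+\theta(\Lambda-\sigma)}\le\max\big(\hat\beta,\ \hat\beta^{1-\theta}\Gamma^\theta\big).$$

*c) Let $A$ be affine with $\|A(\delta)\|\le L$ on $\mathcal D=[-1,1]^m$, and let $0<\epsilon\le L$. Then $\lceil(32L/\epsilon)^m\ln(1/\gamma)\rceil$ arcsine samples give $\hat\alpha\ge\alpha^*-\epsilon$ with probability at least $1-\gamma$.*

*Proof.* Let $p=(\theta/\kappa)^d$. For any measurable $f$, the inequality $\nu(f>\max_if(\delta^{(i)}))\le p$ holds with probability at least $1-(1-p)^N\ge1-\gamma$ [4]. Parts a) and b) follow from Proposition 3, with $\sigma=\hat\alpha$ and with $\beta\downarrow\hat\beta$ respectively. The cases $\hat\alpha=\Lambda$ and $\hat\beta=\infty$ are trivial.

For c), take $r=1$. The linear part of $A$ is $(A(x)-A(-x))/2$, so its norm is at most $L$ on the hypercube. A point of $U$ has the form $\delta+x+\mathrm iy$ with $\delta,x,y$ in the hypercube. Hence we may take $\Lambda=3L$. Since $\hat\alpha\ge-L$, it remains to apply a) with $\kappa=8$ and $\theta=\epsilon/(4L)$. ∎

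*Remark 3.* Part c) is also valid in the bit model, up to the constant. Elsner's bound [10] gives

$$|\alpha(X)-\alpha(Y)|\le(\|X\|+\|Y\|)^{1-1/n}\|X-Y\|^{1/n}.$$

Rounding a sample to $O(n\ln(8L/\epsilon))$ bits therefore changes its abscissa by at most $\epsilon/4$. The abscissa of a rational matrix can be approximated in polynomial time by bisection with the Hurwitz test. For fixed $\gamma$, the total time is $(64L/\epsilon)^m$ times a polynomial in the input size, whose degree does not depend on $m$.

### B. Robust control in constrained parametric space

We now minimize the worst-case $\mathcal H_\infty$ norm over a set $\mathcal K$ of structured controllers. Algorithm 2 is the active configurations loop of [2], [3], with a shifted norm and a new stopping test. The growth of the sample size with the iteration count is standard in sequential probabilistic validation [22].

---

**Algorithm 2** Robust synthesis with a worst-case stopping test

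**Initialization:** Choose a $(\kappa,d)$-norming law $\nu$, $\epsilon,\eta>0$, $\gamma\in(0,1)$ and $\delta_0\in\mathcal D$. Set $\theta=\epsilon/(2\Lambda+2\epsilon)$, $\mathcal D_a=\{\delta_0\}$ and $j=1$.

**Step 1:** Minimize $\max_{\delta\in\mathcal D_a}h_{-2\epsilon}(K,\delta)$ over $\mathcal K$, by any method. Let $K_j$ be the controller obtained and $\beta_j$ its value.

**Step 2:** Draw $N_j=\lceil(\kappa/\theta)^d\ln(j(j+1)/\gamma)\rceil$ new independent samples from $\nu$. If all of them satisfy $h_{-\epsilon}(K_j,\delta)\le\beta_j+\eta$, return $K^*=K_j$ and $\beta=\beta_j+\eta$.

**Step 3:** Otherwise, add to $\mathcal D_a$ a configuration $\delta_j\in\mathcal D$ that violates this inequality, such as a sample refined by SQP. Increment $j$ and go to Step 1.

---

**Proposition 5 – Robustness of the synthesized controller.** *Let $\Lambda\ge0$. Suppose that, for each $K\in\mathcal K$, the closed-loop matrices are holomorphic on $U$ and $h_\Lambda(K,\cdot)\le\Gamma$ on $U$. Suppose that Step 1 always returns a finite value.*

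*a) With probability at least $1-\gamma$, any returned controller satisfies, for every $\delta\in\mathcal D$,*

$$\alpha(A(K^*,\delta))\le-\epsilon/2,\qquad\|T(s,K^*,\delta)\|_\infty\le\max(\beta,\beta^{1-\theta}\Gamma^\theta).\tag{7}$$

*b) If $\mathcal K$ is a compact subset of a Euclidean space and the closed-loop matrices are continuous in $(K,\delta)$, the algorithm terminates.*

*c) If Step 1 is solved globally, the upper limit as $\epsilon,\eta\to0$ of the performance bound in (7) is at most the infimum of the worst-case $\mathcal H_\infty$ norm over the robustly stabilizing controllers in $\mathcal K$.*

*Proof.* a) Let $p=(\theta/\kappa)^d$. Suppose that the inequality of Step 2 has violation probability greater than $p$ at iteration $j$. Conditionally on the past, the test is then passed with probability at most $(1-p)^{N_j}\le\gamma/(j(j+1))$. These numbers sum to $\gamma$. Outside the corresponding events, Proposition 3.b) applies to $K^*$ with $\sigma=-\epsilon$ and $\sigma'=-\epsilon/2$.

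b) Otherwise, a subsequence of $(K_j,\delta_j)$ converges to some $(\bar K,\bar\delta)$. For $i<j$ we have $h_{-2\epsilon}(K_j,\delta_i)\le\beta_j<\infty$, so $\alpha(A(\bar K,\bar\delta))\le-2\epsilon$ by continuity of $\alpha$. Hence $h_{-\epsilon}$ is finite and continuous near $(\bar K,\bar\delta)$. However,

$$h_{-\epsilon}(K_j,\delta_j)>\beta_j+\eta\ge h_{-\epsilon}(K_j,\delta_i)+\eta.$$

Letting $i<j$ tend to infinity along the subsequence gives a contradiction.

c) For any robustly stabilizing $K$, we have $\beta\le\sup_{\mathcal D}h_{-2\epsilon}(K,\cdot)+\eta$. By compactness of $\mathcal D$, the right-hand side tends to the worst-case $\mathcal H_\infty$ norm achieved by $K$. The bound in (7) increases with $\beta$, and $\theta\to0$. ∎

### C. Practical aspects

*Obtaining the crude bounds*

If the Hermitian part of $A(\zeta)$ is at most $\mu I$ on $U$, any $\Lambda>\mu$ is admissible, with

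$$\Gamma=\sup_U\left(\|D\|+\frac{\|B\|\,\|C\|}{\Lambda-\mu}\right).$$

For an LFT $A=A_1+B_1\Delta(I-D_{11}\Delta)^{-1}C_1$ with $\Delta=\operatorname{diag}(\zeta_iI)$ and $(1+r)\|D_{11}\|<1$, one may take

$$\mu=\lambda_{\max}\Big(\frac{A_1+A_1^H}2\Big)+\frac{(1+r)\|B_1\|\,\|C_1\|}{1-(1+r)\|D_{11}\|}.$$

These estimates involve no eigenvector conditioning and no resolvent near the imaginary axis.

*The residual mass constraint*

The satellite model of [3] is subject to $M_r=M_P-L_P^TL_P\succeq0$. If $M_r$ is analytic and loses at most one rank on $\mathcal D$, this constraint is locally equivalent to $\det M_r\ge0$. When the active gradients are independent, (3) becomes the density proportional to $[\det M_r(\delta)\prod_j(1-\delta_j^2)]^{-1/2}$. If $M_P$ and $L_P$ are affine and $M_r(0)\succ0$, the space is convex and Proposition 2.d) applies with no rank condition.

*Many parameters*

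For $m=2$, $r=1$ and $\theta=\gamma=0.01$, Algorithm 1 uses about $3\cdot10^6$ samples on the hypercube, whatever the order of the system. For the 43 parameters of [3], the full guarantee is out of reach.

A partial guarantee remains available on the hypercube. Select $k$ parameters, and suppose that the violation probability under the arcsine law is at most $p$. By Markov's inequality, the conditional violation probability is at most $p/\eta$, except for values of the other $m-k$ parameters of total probability at most $\eta$. For all remaining values, Proposition 3 bounds the worst case over the selected parameters, with $\theta=8(p/\eta)^{1/k}/r$.

## IV. Illustration: systems that make the search hard

The examples of this section are analytical. They are affine families on $[-1,1]^m$ with $\|A(\delta)\|\le1$, as in Proposition 4.c). A *local query* at $\delta$ returns the germ of the function $\alpha(A(\cdot))$ at $\delta$. It thus includes the value and all the derivatives that SQP could use.

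**Proposition 6 – Sharpness of the sample sizes.** *Let $0<\epsilon\le1/6$.*

*a) Consider an adaptive randomized method that accesses the system through $N$ local queries. If, for every such family, it returns a configuration within $\epsilon$ of the worst case with probability at least $1/2$, then $N+1\ge\frac12(25\epsilon)^{-m}$.*

*b) There is a family with two states for which a uniform sample is within $\epsilon$ of the worst case with probability at most $(11\epsilon^2)^m$.*

*Proof.* a) For $a\in[-1,1]^m$, set $x=(\delta-a)/(4\sqrt m)$ and

$$A(\delta)=\begin{bmatrix}0&3\epsilon&-x^T\\3\epsilon&0&0\\x&0&0\end{bmatrix}.$$

Then $\|A(\delta)\|\le1$ and $\alpha(A(\delta))=\sqrt{\max(0,9\epsilon^2-\|x\|^2)}$. The worst case is $3\epsilon$. The abscissa vanishes outside the closed ball of center $a$ and radius $12\epsilon\sqrt m$, whose volume is at most $(12\epsilon\sqrt{2\pi e})^m\le(50\epsilon)^m$.

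Draw $a$ uniformly and fix the random choices of the method. If every answer is the zero germ, its queries and output are $N+1$ points that do not depend on $a$. Success requires one of these points to lie in the ball. This has probability at most $(N+1)(25\epsilon)^m$.

b) Take

$$A(\delta)=\begin{bmatrix}0&1\\4\epsilon^2-\frac1{2m}\sum_i(1-\delta_i)&0\end{bmatrix}.$$

The worst case is $2\epsilon$, and the abscissa vanishes unless $\sum_i(1-\delta_i)<8m\epsilon^2$. This event has uniform probability at most $(4m\epsilon^2)^m/m!\le(4e\epsilon^2)^m$. ∎

The uniform law, which is used in [3] and has a justification of a different kind in [23], can thus require the square of the sample size needed by the arcsine law, up to a factor $C^m$.

Algebraic methods and semidefinite relaxations read the matrices, so Proposition 6 does not cover them. For these we use the randomized form of the strong exponential time hypothesis (SETH) [24]. It states that, for each $c<1$, there is $k$ such that no bounded-error algorithm decides satisfiability of $k$-CNF formulas with $V$ variables in time $O(2^{cV})$.

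**Proposition 7 – Lower bound for arbitrary algorithms.** *Assume randomized SETH. Fix $m\ge3$ and $a,b\ge0$ with $a+b<m$. No bounded-error algorithm computes $\alpha^*$ within $\epsilon$ in time $O(n^a\epsilon^{-b})$ for all affine families on $[-1,1]^m$ with $\|A(\delta)\|\le1$ and rational entries of $O(\ln n)$ bits.*

*Proof.* Cf. Appendix. Each parameter encodes a group of Boolean variables, and the fraction of satisfied clauses becomes the gain of a long cycle. ∎

An algorithm whose cost grows as $n^a$ therefore needs an exponent of at least $m-a$ in $1/\epsilon$. By Remark 3, Algorithm 1 achieves the exponent $m$ with a value of $a$ that does not depend on $m$.

## V. Conclusion

This paper studied what sampling reveals about the worst case of an uncertain system under analytic or convex constraints. Given crude bounds on a complex neighborhood of the parametric space and a suitable sampling law, a violation probability $p$ limits the worst-case loss of stability degree to $O(p^{1/m})$. The constant depends neither on the number of states nor on eigenvalue multiplicities. The same mechanism bounds a slightly shifted $\mathcal H_\infty$ norm, and gives a stopping test for robust synthesis that covers every admissible configuration with prescribed confidence.

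The guarantee remains exponential in the number of parameters, and the lower bounds show that its exponent is essentially the right one. The constants are moderate for the hypercube, large in Proposition 2.d), and not made explicit for general analytic constraints. Sharpening them for mechanical models is the main step toward practical use.

## Appendix: Mathematical proofs

**Proposition 2.d): Norming law on a convex space**

*Proof.* *Step 1: the law.* Let $\ell$ range over the affine functions that are nonnegative on $\mathcal D$, and let $\ell'$ be the linear part of $\ell$. For $y\in\mathcal D$, define the compact convex sets

$$E_y=\{(v,z)\in\mathbb R^m\times\mathcal D:\ \ell'(v)^2\le\ell(y)\ell(z)\text{ for all }\ell\},\qquad B_y=\{v:(v,z)\in E_y\text{ for some }z\}.$$

We have $(v,z)\in E_y$ exactly when the ellipse $t\mapsto\cos^2(t/2)\,y+\sin(t)\,v+\sin^2(t/2)\,z$ lies in $\mathcal D$. Thus $B_y$ is the set of velocities at $y$ of inscribed ellipses. It is symmetric and contained in $[-1,1]^m$. It has positive volume exactly when $y$ is an interior point, and $E_y$ then has nonempty interior.

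We use two published results, where $B^\circ$ denotes the polar body.

- By Burns, Levenberg, Ma'u and Révész [25], the equilibrium Monge–Ampère measure of $\mathcal D$, of total mass $(2\pi)^m$, has density $m!\operatorname{vol}B_y^\circ$ in the interior of $\mathcal D$.
- By Kuperberg [26], every symmetric convex body satisfies $\operatorname{vol}B\cdot\operatorname{vol}B^\circ\ge\pi^m/m!$.

Together they allow us to define

$$d\nu=\frac{dy}{Z\operatorname{vol}B_y},\qquad Z=\int_{\mathcal D}\frac{dy}{\operatorname{vol}B_y}\le2^m.\tag{8}$$

Let $u\le1$ be psh on $U$. Let its maximum $u^*$ over $\mathcal D$ be attained at $x$, and assume $u^*>0$. Put $p=\nu(u>0)$ and $\rho=r/2$. We prove that

$$u^*\le1080\,\tau/\rho\quad\text{for every }\tau>192\,p^{1/m},\tag{9}$$

which gives the result with $C_0=5\cdot10^5$. Since $u^*\le1$, we may assume $\tau<\rho/2$.

*Step 2: random parabolas through the maximizer.* For $z\in\mathcal D$, write $x_z=(1-\tau^2)x+\tau^2z$, and let $Q=\sup_z\operatorname{vol}B_{x_z}>0$. Choose $z_0$ so that $\hat x=x_{z_0}$ satisfies $\operatorname{vol}B_{\hat x}\ge Q/2$. Draw $(v,z)$ uniformly in $E_{\hat x}$, and set

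$$\bar z=(z+z_0)/2,\qquad\chi(t)=(1-t^2)x+t^2\bar z+tv.$$

For complex $|t|<\rho$ we have $|\chi(t)-x|_\infty<\rho+2\rho^2\le r$, so $\chi(t)\in U$. For real $t$ with $\tau\le|t|\le1/2$,

$$\ell\big((1-t^2)x+t^2\bar z\big)\ge\tfrac12\ell(\hat x)+\tfrac12t^2\ell(z)\ge|t|\sqrt{\ell(\hat x)\ell(z)}\ge|\ell'(tv)|.$$

Hence $\chi(t)\in\mathcal D$ for these $t$. For $t\in[\tau,2\tau]$, the same inequality gives $\ell(\chi(t))\le8\,\ell(x_{\bar z})$. Therefore $B_{\chi(t)}\subset\sqrt8\,B_{x_{\bar z}}$, and

$$\operatorname{vol}B_{\chi(t)}\le3^mQ.\tag{10}$$

*Step 3: one parabola has many good points.* Fix $t\in[\tau,2\tau]$. Up to a constant vector, $\chi(t)$ equals $t(v+tz/2)$. Let $f$ be the density of $v+tz/2$, and let $G$ be its convex support.

By the Brunn–Minkowski inequality, $f^{1/m}$ is concave on $G$. For each $w\in G$, it follows that $f\ge2^{-m}f(w)$ on $(G+w)/2$. Integrating gives $f\le4^m/\operatorname{vol}G$.

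Since $E_{\hat x}$ is symmetric in $v$, we have $G-G\supset2B_{\hat x}$. The Rogers–Shephard inequality $\operatorname{vol}(G-G)\le4^m\operatorname{vol}G$ [27] then yields $\operatorname{vol}G\ge2^{-m}Q/2$. The density of $\chi(t)$ is thus at most $2(8/\tau)^m/Q$.

By (8) and (10), the density of $\nu$ is at least $1/(6^mQ)$ almost everywhere on the support of $\chi(t)$. Consequently,

$$\mathbb P\big(u(\chi(t))>0\big)\le2(48/\tau)^mp\le1/2.$$

By Fubini's theorem, there is a parabola for which $g=u\circ\chi$ is nonpositive on at least half of $[\tau,2\tau]$. Fix it, together with a compact set $F\subset[\tau,2\tau]$ of length at least $\tau/4$ on which $g\le0$.

*Step 4: conclusion.* The function $g\le1$ is subharmonic for $|t|<\rho$. It satisfies $g(0)=u^*$, and $g\le u^*$ at the real points with $|t|\ge\tau$. Apply Lemma 1 to $g-u^*$ on the discs of radius $\rho/2$ centered in $(-\tau,\tau)$. This gives $g\le S:=u^*+4\tau/\rho$ on the whole real diameter.

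Let $\omega(t)=\frac1\pi\int_F|\operatorname{Im}t|\,|t-\xi|^{-2}d\xi$, which takes values in $[0,1]$. In each open half-disc, the maximum principle gives

$$g(t)-\operatorname{Re}(t^2)/\rho^2\le S(1-\omega(t))+2|\operatorname{Im}t|/\rho.$$

Indeed, the boundary inequality holds on $F$ because $g\le0$, on the rest of the diameter because $\omega\to0$, and on the arc as in Lemma 1.

On the circle $|t|=\tau$, we have $|t-\xi|\le3\tau$ for $\xi\in F$. The mean of $\omega$ on this circle is therefore at least $1/(18\pi^2)>1/180$. The sub-mean inequality gives

$$u^*=g(0)\le(1-1/180)\,S+2\tau/\rho\le(1-1/180)\,u^*+6\tau/\rho,$$

which is (9). ∎

**Proposition 7: Lower bound for arbitrary algorithms**

*Proof.* Take a $k$-CNF formula with $V$ variables and $J\ge2$ distinct clauses, so that $J$ is polynomial in $V$ for fixed $k$. After padding, split the variables into $m$ groups, each having $q=2^{\lceil V/m\rceil}$ assignments.

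*Step 1: a polynomial.* Let $T_l$ denote the Chebyshev polynomials, and let $x_1,\dots,x_q$ be the zeros of $T_q$. The Hermite–Fejér polynomials

$$f_s(x)=(1-xx_s)\left(\frac{T_q(x)}{q(x-x_s)}\right)^2,\qquad1\le s\le q,$$

have degree less than $2q$, are nonnegative on $[-1,1]$, sum to $1$, and satisfy $f_s(x_s)=1$ [28, Chapter XIV]. Number the assignments of each group by $s$. Let $g_{ji}$ be the sum of the $f_s$ over the assignments of group $i$ that satisfy no literal of clause $j$. Define

$$P(\delta)=1-\frac1J\sum_{j=1}^J\prod_{i=1}^mg_{ji}(\delta_i).$$

This is the expected fraction of satisfied clauses when each group $i$ independently takes assignment $s$ with probability $f_s(\delta_i)$. Hence $\max P=1$ if the formula is satisfiable, and $0\le P\le1-1/J$ on the hypercube otherwise.

Expand $g_{ji}=\sum_{l<2q}g_{jil}T_l$. Since $0\le g_{ji}\le1$ on $[-1,1]$, we have $|g_{jil}|\le1$. Replace these coefficients by dyadic rationals within $1/(32mqJ)$ of them. The resulting polynomial $\tilde P$ differs from $P$ by at most $1/(4J)$ on the hypercube. Evaluation at the zeros of $T_{2q}$ and a discrete cosine transform compute the coefficients in time $q^2\operatorname{poly}(V)$.

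*Step 2: a cyclic system.* We evaluate $\tilde P$ by linear updates of five registers $(e,S,y,y',w)$.

1. Set $(e,S,y,y',w)\leftarrow(e,e,0,0,0)$.
2. For each clause $j$, set $y\leftarrow e$, multiply $y$ by $g_{ji}(\delta_i)$ for $i=1,\dots,m$, and set $S\leftarrow S-y/J$.
3. Set $(e,S,y,y',w)\leftarrow(S,0,0,0,0)$.

Each multiplication uses the Chebyshev recurrence. It starts with $(y',w)\leftarrow(\delta_iy,0)$, applies

$$(y,y',w)\leftarrow(2\delta_iy-y',\ y,\ w+g_{jil}\,y)\qquad\text{for }l=0,\dots,2q-1,$$

and ends with $y\leftarrow w$.

There are $H=O(mqJ)$ updates. Their $5\times5$ matrices $X_1,\dots,X_H$ are affine in $\delta$, with entries bounded by $2$ and hence norms bounded by $10$. Their product is $X_H\cdots X_1=\operatorname{diag}(\tilde P(\delta),0,0,0,0)$.

Let $X(\delta)$ be the block-cyclic matrix that sends block $l$ to block $l+1$ modulo $H$ through $X_l$. Its size is $n=5H$, its norm is at most $10$, and its characteristic polynomial is $\lambda^{4H}(\lambda^H-\tilde P(\delta))$. Take $A=X/10$.

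*Step 3: the gap.* If the formula is satisfiable, then $10\alpha^*\ge(1-\frac1{4J})^{1/H}$. Otherwise, $10\alpha^*\le(1-\frac3{4J})^{1/H}$. These two numbers differ by at least $1/(2JH)$, so the accuracy $\epsilon=1/(50JH)$ decides satisfiability.

Both $n$ and $1/\epsilon$ are at most $q\operatorname{poly}(V)$, and the entries have $O(\ln n)$ bits. An algorithm running in time $O(n^a\epsilon^{-b})$ would therefore decide satisfiability in time $2^{V\max(a+b,2)/m}\operatorname{poly}(V)$ for every $k$. Since $\max(a+b,2)<m$, this contradicts randomized SETH. ∎
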